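# Two Asymptotic Designs Suffice: A Quantitative Converse to the Huber–Strassen Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymptotically minimax robust tests are built from distributions that maximize the $u$-divergence, and the limits $u\to0$ and $u\to1$ give the Neyman–Pearson tests of Type-I and Type-II. For two-alternating capacities, one maximizer serves every $u$. A converse is proven here. Suppose that a convex, weakly compact class on a Polish space has, against every nearby simple alternative, a common least favorable distribution for just two fixed values of $u$. Then the class is generated by a two-alternating capacity, and so admits all-sample minimax robust tests against every such class. The converse is stable, with constants that do not depend on the sample space. If the two values of $u$ can be served together up to a small error $R$, the upper expectation of the class is within $O(\sqrt R\log(1/R))$ of a Choquet integral. Two such classes contain a pair whose $n$-sample Bayes error is within $n$ times this amount of the minimax error, for every prior. The exponent $1/2$ is optimal. Whether the logarithm is needed in this bound is left open.

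## I. Introduction

A likelihood ratio test is guaranteed to be optimal only for the two distributions from which it is built. If these are known only to lie in uncertainty classes $\mathscr G_0$ and $\mathscr G_1$, the designer looks for least favorable distributions (LFDs), whose test performs no worse anywhere else in the classes. In the best case one pair of LFDs works for all thresholds and all sample sizes. Otherwise the requirement is relaxed to error exponents. In the framework of Gül [1], this means maximizing

$$D_u(G_0,G_1)=\int_\Omega g_1^u g_0^{1-u}\,d\mu ,$$

where the order $u$ selects the trade-off between the two exponents.

In general each order calls for its own design. This paper asks which classes allow two different orders to share one.

### A. Related work

Huber [2] found all-sample minimax robust tests for contamination and total variation classes, and Kassam [3] did so for bands. Huber and Strassen [4] proved their existence for two-alternating capacities. They also proved a converse on finite sample spaces, which Bednarski [5] extended to infinite ones. These converses assume exact least favorability at all thresholds simultaneously.

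There is a parallel in combinatorial optimization. One point of a submodular base polytope minimizes a whole family of separable convex functions [6], [7], and simultaneous optimality for all such functions characterizes these polytopes [8]. In information geometry, Nagaoka [9] characterized the models that are both exponential and mixture families.

In [1] and its successors [10], [11], single-sample minimax robustness is shown to imply asymptotic minimax robustness. The reverse implication fails for a fixed pair of classes. An example in [12] has one pair that maximizes $D_u$ for every $u\in(0,1)$ and is still not single-sample minimax robust. For moment classes, a failure of single-sample minimax robustness is exhibited in [13].

### B. Motivation

1. The designs of [1] are independent of $u$ for the total variation and band models, but not for the KL-divergence. By [12], independence of $u$ against one alternative does not give a finite-sample guarantee. It has remained unclear whether the same property, taken as a property of the class, does.
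2. Designs are usually computed numerically, so agreement between two of them is approximate. A useful converse should tolerate errors, and its constants should not grow when the discretization is refined.

### C. Summary of the paper and its contributions

1. For an arbitrary convex class, the disagreement between two fixed orders is shown to control the gap between the upper expectation and the Choquet integral (Theorem III.1). The bound combines two inequalities, each of which is sharp up to a constant (Section VI).
2. For convex, weakly compact classes, this gap bounds the distance between the minimax error and the Bayes error of a single pair (Theorem IV.1).
3. For the same classes, agreement of two fixed orders against all nearby simple alternatives characterizes two-alternating capacities (Theorem IV.2). It suffices, for example, that the Type-I and Type-II Neyman–Pearson (NP) designs agree. The continuum of conditions in [4], [5] is thereby replaced by two.
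4. On a finite sample space, one of the two orders may depend on the alternative. This covers the rate minimizing design of [1] (Theorem IV.4).
5. The gap is shown to vanish only in explicitly listed cases among $f$-divergence neighborhoods of nonatomic nominals, and among classes with prescribed interior moments of bounded functions (Section V).

### D. Outline of the paper

Section II collects the definitions. Section III passes from asymptotic designs to capacities, and Section IV from capacities to tests. Section V treats specific uncertainty classes, Section VI gives the extremal examples, and Section VII concludes.

### E. Notations

Distributions are written in upper case and their densities in lower case. Densities are taken with respect to any measure $\mu$ that dominates the finitely many distributions under discussion, so the classes need not be dominated. All functions on $\Omega$ are measurable, and all classes are nonempty and convex. A class is called *compact* if $\Omega$ is Polish and the class is weakly compact. The letters $c$ and $C$ denote positive constants that depend only on the parameters $u,v,M$ introduced in Section III.

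## II. Fundamentals of Minimax Robust Tests and Capacities

### A. Finite-sample designs

A test based on $n$ i.i.d. observations is a function $\delta:\Omega^n\to[0,1]$. With priors $P_0$ and $P_1=1-P_0$, its error probability and the minimax error are

$$P_E(\delta,G_0,G_1)=P_0\mathbb E_{G_0}[\delta]+P_1\mathbb E_{G_1}[1-\delta],\qquad r_n(P_0)=\inf_\delta\sup_{\mathscr G_0\times\mathscr G_1}P_E .$$

A pair $(\hat G_0,\hat G_1)\in\mathscr G_0\times\mathscr G_1$ is *single-sample minimax robust* if a version $\hat l$ of $\hat g_1/\hat g_0$ satisfies

$$G_0[\hat l>t]\le \hat G_0[\hat l>t],\qquad G_1[\hat l>t]\ge \hat G_1[\hat l>t] \tag{1}$$

for all $t$ and all $G_j\in\mathscr G_j$. Its likelihood ratio tests are then minimax for every sample size [1], [4].

For a class $\mathscr G$, an event $A$ and a bounded $X\ge0$, put

$$\rho(X)=\sup_{G\in\mathscr G}\mathbb E_G[X],\qquad \nu(A)=\sup_{G\in\mathscr G}G(A),\qquad \mathcal C(X)=\int_0^\infty\nu(X>t)\,dt .$$

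The upper expectation $\rho$ never exceeds the Choquet integral $\mathcal C$, and the two agree on indicators. Both are monotone and positively homogeneous, and both commute with the addition of constants. If $T$ is continuous and nondecreasing with $T(0)=0$, a change of variables gives

$$\mathcal C(T(X))=\int_0^\infty\nu(X>t)\,dT(t). \tag{2}$$

**Definition II.1.** The *capacity defect* of $\mathscr G$ is

$$\Delta=\sup_{0\le X\le1}\big(\mathcal C(X)-\rho(X)\big).$$

A compact class is a *capacity class* if it contains every distribution $G\le\nu$ and if $\nu$ is two-alternating, that is,

$$\nu(A\cup B)+\nu(A\cap B)\le\nu(A)+\nu(B).$$

A single distribution forms a capacity class, and its defect is zero.

**Theorem II.1** (Huber and Strassen [4, Theorem 4.1]). *Any two capacity classes contain a pair satisfying (1).*

### B. Asymptotic designs

For $u\in(0,1)$ define

$$\phi_u(x)=\frac{x^u-1}{u},\qquad \chi_u(a,b)=\frac{(1-u)a+ub-a^{1-u}b^u}{u(1-u)},\qquad d_u(G,Q)=\int_\Omega\chi_u(g,q)\,d\mu ,$$

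and define the cases $u=0$ and $u=1$ by limits. For probability measures and $0<u<1$, one has $d_u=(1-D_u)/(u(1-u))$. At the endpoints,

$$d_0(G,Q)=D_{\rm KL}(G,Q),\qquad d_1(G,Q)=D_{\rm KL}(Q,G).$$

Thus the design of order $u$ for $\mathscr G$ against a simple alternative $Q$ minimizes $d_u(\cdot,Q)$ over $\mathscr G$. The orders $0$ and $1$ are the Type-I and Type-II NP designs of [1].

The following properties hold for all $u\in[0,1]$.

1. $1-1/x\le\phi_u(x)\le x-1$.
2. $\phi_u(xy)=\phi_u(x)+x^u\phi_u(y)$.
3. $\chi_u(a,b)$ is convex in $a$, with derivative $-\phi_u(b/a)$.
4. $\chi_u(a,b)\ge(\sqrt a-\sqrt b)^2$.
5. $d_u(G,zQ)=z^ud_u(G,Q)+\chi_u(1,z)$ for probability measures $G,Q$ and $z>0$.
6. For probability measures,
$$d_u(G,Q)=\int_0^\infty\Big(\min(1,t)-\int_\Omega\min(tg,q)\,d\mu\Big)t^{u-2}\,dt .$$

Property 4 is the refined Young inequality [14]. For $u\le1/2$ it follows from $a^{1-u}b^u\le(1-2u)a+2u\sqrt{ab}$, and the other case is symmetric. Property 6 is the usual integral representation of an $f$-divergence [15]. The remaining properties are direct calculations.

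## III. From Asymptotic Designs to Capacities

Fix two distinct orders $u,v\in[0,1]$ and a number $M>1$, which may be arbitrarily close to $1$. The *nearby alternatives* are the distributions in

$$\mathscr Q_M=\{Q:\ M^{-1}G\le Q\le MG\ \text{ for some }G\in\mathscr G\}.$$

**Definition III.1.** The *design regret* of $\mathscr G$ is

$$R=\sup_{Q\in\mathscr Q_M}\ \inf_{G\in\mathscr G}\ \max_{w\in\{u,v\}}\Big(d_w(G,Q)-\inf_{G'\in\mathscr G}d_w(G',Q)\Big).$$

The *test regret* of $\mathscr G$ is

$$S=\sup_{l:\Omega\to[1,M]}\Big(\rho(\phi_u(l))+\rho(\phi_v(l))-\rho(\phi_u(l)+\phi_v(l))\Big).$$

The design regret measures how well one distribution can serve as the LFD of both orders. The test regret starts instead from a given statistic $\log l$. It measures how well one distribution can be the worst case for the moment generating function of this statistic at both $u$ and $v$, where order $0$ refers to its mean.

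**Theorem III.1.** *For every convex class on every measurable space,*

$$S\le30M^2\sqrt R \tag{3}$$

*and*

$$\frac S{2M}\le\Delta\le C\,S\log\Big(2+\frac1S\Big). \tag{4}$$

*Consequently,*

$$\Delta\le C\sqrt R\,\log\Big(2+\frac1R\Big). \tag{5}$$

*The upper bounds are read as zero when $S=0$ or $R=0$.*

*Proof.* Inequality (3) is proven in Appendix A. Since $s\log(2+1/s)$ is increasing, (5) follows from (3) and (4). It remains to prove (4).

Let $b=\phi_u(M)+\phi_v(M)\le2M$ and $\lambda=\phi_u(M)/b$. The relation $x=(\phi_u(l)+\phi_v(l))/b$ is an increasing bijection between $l\in[1,M]$ and $x\in[0,1]$. For $w\in\{u,v\}$ define

$$T_w(x)=\phi_w(l)/\phi_w(M).$$

These are smooth increasing bijections of $[0,1]$, and $\lambda T_u(x)+(1-\lambda)T_v(x)=x$. Let $T$ be the random map that equals $T_u$ with probability $\lambda$ and $T_v$ otherwise.

For $0\le X\le1$, identity (2) and the definition of $S$ give

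$$\mathbb E\,\mathcal C(T(X))=\mathcal C(X),\qquad \sup_{0\le X\le1}\big(\mathbb E\,\rho(T(X))-\rho(X)\big)=S/b .$$

Since $\rho\le\mathcal C$, it follows that $S/b\le\Delta$, which is the lower bound in (4). Writing $\Gamma=\mathcal C-\rho$, it also follows that

$$\Gamma(X)\le\mathbb E\,\Gamma(T(X))+S/b. \tag{6}$$

Iterating $T$ drives every value towards $0$ or $1$. This is the polarization mechanism of Arıkan [16], and its speed is measured with the potential $V(x)=\sqrt{x(1-x)}$, as in [17].

The derivative $T_u'(x)=1/(\lambda(1+l^{v-u}))$ is strictly monotone. Hence $T_u(x)\ne x$ on $(0,1)$, and $T_u'\ne1$ at both endpoints. By strict concavity, $\mathbb E\,V(T(x))/V(x)<1$ on $(0,1)$. The limits of this ratio at the endpoints are $\mathbb E\sqrt{T'(0)}<1$ and $\mathbb E\sqrt{T'(1)}<1$. The ratio is therefore bounded by some $\beta<1$ that depends only on $u,v,M$.

Let $W_m$ be the composition of $m$ independent copies of $T$, so that $\mathbb E\,V(W_m(x))\le\beta^m/2$. Round $X$ down to a multiple $X'$ of $1/k$. Then $\Gamma(X)\le\Gamma(X')+1/k$. Because $\min(x,1-x)\le V(x)$, the function $W_m(X')$ is uniformly within

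$$\xi=\sum_{i=1}^{k-1}V(W_m(i/k))$$

of an indicator. Hence $\Gamma(W_m(X'))\le2\xi$. Applying (6) $m$ times yields

$$\Delta\le\frac1k+k\beta^m+\frac{mS}b .$$

If $S=0$, let $m\to\infty$ and then $k\to\infty$. If $0<S<1$, take $k=\lceil1/S\rceil$ and $m=\lceil2\log k/\log(1/\beta)\rceil$. If $S\ge1$, use $\Delta\le1$. ∎

## IV. From Capacities to Minimax Robust Tests

### A. Approximately least favorable distributions

The next theorem converts the capacity defect into a guarantee on error probabilities. When both defects vanish, it gives the least informative pair of [4], [5].

**Theorem IV.1.** *Let $\mathscr G_0$ and $\mathscr G_1$ be compact classes with capacity defects $\Delta_0$ and $\Delta_1$. There is a pair $(\hat G_0,\hat G_1)\in\mathscr G_0\times\mathscr G_1$ such that, for all $n$ and all $P_0$,*

$$0\le r_n(P_0)-\inf_\delta P_E(\delta,\hat G_0,\hat G_1)\le n\,(P_0\Delta_0+P_1\Delta_1). \tag{7}$$

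*Proof.* The lower bound holds for every pair.

*The case $n=1$.* For a prior $P_0$ and a continuous test $\delta$, consider the continuous affine function

$$(G_0,G_1)\mapsto P_E(\delta,G_0,G_1)-r_1(P_0)+P_0\Delta_0+P_1\Delta_1 .$$

It suffices to find a pair at which all these functions are nonnegative, because continuous tests are dense among all tests in $L^1(\hat G_0+\hat G_1)$. By compactness and the minimax theorem, it is enough to show that each finite convex combination of the functions has a nonnegative maximum.

Write such a combination as an integral over $s\in[0,1]$, with step functions $p_s$ for the prior and $\delta_s$ for the test. Order the steps so that $p_s$ is nondecreasing, and put $\tau=\int_0^1\delta_s\,ds$. Pointwise on $\Omega$,

$$\int_0^1p_s\delta_s\,ds\ge\int_0^\tau p_s\,ds=:X_0,\qquad \int_0^1(1-p_s)(1-\delta_s)\,ds\ge\int_\tau^1(1-p_s)\,ds=:X_1 .$$

With $\bar p=\int_0^1p_s\,ds$, one has $0\le X_0\le\bar p$ and $0\le X_1\le1-\bar p$. By (2), the maximum of the averaged error probability is at least

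$$\rho_0(X_0)+\rho_1(X_1)\ge\int_0^1\big(p_s\nu_0(\tau>s)+(1-p_s)\nu_1(\tau\le s)\big)ds-\bar p\Delta_0-(1-\bar p)\Delta_1 .$$

Here $\nu_1(\tau<s)=\nu_1(\tau\le s)$ for almost all $s$, by monotonicity. The integrand is the worst-case error of the test $\mathbf 1\{\tau>s\}$, so it is at least $r_1(p_s)$. This proves the case $n=1$.

*General $n$.* The points of the plane that dominate the two worst-case errors of some single-sample test form a convex, upward closed set. Its closure is described by the inequalities $P_0x_0+P_1x_1\ge r_1(P_0)$. By the case $n=1$, this closure contains

$$\big(\mathbb E_{\hat G_0}[\varphi]+\Delta_0,\ \mathbb E_{\hat G_1}[1-\varphi]+\Delta_1\big)$$

for every single-sample test $\varphi$. Fix $\eta>0$. By total boundedness, there is a finite list of tests that contains a substitute for each $\varphi$. The worst-case error of the substitute over $\mathscr G_j$ exceeds the error of $\varphi$ under $\hat G_j$ by at most $\Delta_j+\eta$, for both $j$.

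Start with any $n$-sample test $\delta_0$. Obtain $\delta_k$ from $\delta_{k-1}$ by fixing all observations except the $k$th and replacing the resulting single-sample test by its first substitute in the list. For every $G_j\in\mathscr G_j$, the error of $\delta_k$ under $G_j^{k}\otimes\hat G_j^{n-k}$ exceeds that of $\delta_{k-1}$ under $G_j^{k-1}\otimes\hat G_j^{n-k+1}$ by at most $\Delta_j+\eta$. Summing over $k$ and letting $\eta\to0$ proves (7). ∎

### B. Two fixed orders

**Theorem IV.2.** *Let $\mathscr G$ be a compact class, let $u\ne v$ lie in $[0,1]$, and let $M>1$. The following are equivalent.*

1. *For every $Q\in\mathscr Q_M$, some $G\in\mathscr G$ minimizes both $d_u(\cdot,Q)$ and $d_v(\cdot,Q)$.*
2. *$R=0$.*
3. *$\Delta=0$.*
4. *$\mathscr G$ is a capacity class.*
5. *A single-sample minimax robust pair exists for $\mathscr G$ against every capacity class, and in particular against every simple alternative.*

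*Proof.* The implication $1\Rightarrow2$ is immediate, and $2\Rightarrow3$ is (5).

If $\Delta=0$, then

$$\nu(A\cup B)+\nu(A\cap B)=\mathcal C(\mathbf 1_A+\mathbf 1_B)=\rho(\mathbf 1_A+\mathbf 1_B)\le\nu(A)+\nu(B).$$

Moreover, a distribution $G\le\nu$ satisfies $\mathbb E_G[X]\le\mathcal C(X)=\rho(X)$ for all bounded continuous $X\ge0$. It therefore cannot be separated from the closed convex set $\mathscr G$. This proves $3\Rightarrow4$.

The implication $4\Rightarrow5$ is Theorem II.1. Finally, a pair satisfying (1) maximizes the Bayes error for every prior. By Property 6 it minimizes every $d_w$, which proves $5\Rightarrow1$. ∎

**Remark IV.1.** For $\{u,v\}=\{0,1\}$, the theorem says that the information projection and the reverse information projection onto a compact class can be chosen equal for every nearby $Q$ exactly when the class is a capacity class. The theorem also limits the separation found in [12]. That separation can occur against particular alternatives, but the class must then have other alternatives against which the LFD depends on the order.

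**Corollary IV.3.** *If two compact classes each have design regret at most $\varepsilon$, some pair satisfies (7) with the right-hand side replaced by $Cn\sqrt\varepsilon\log(2+1/\varepsilon)$. Conversely, if $u,v\in(0,1)$, every compact class satisfies $R\le C\Delta$.*

*Proof.* The first claim combines (5) and (7).

For the second, let $Q\in\mathscr Q_M$ and apply Theorem IV.1 to $\mathscr G$ and $\{Q\}$. The resulting $\hat G$ satisfies

$$\int\min(tg,q)\,d\mu-\int\min(t\hat g,q)\,d\mu\le t\Delta$$

for all $G\in\mathscr G$ and $t>0$. Some $G\in\mathscr G$ has $q\le Mg$, so $\int\min(t\hat g,q)\,d\mu\ge1-M\Delta$ for $t\ge M$. The bound $t\Delta$ can thus be replaced by $\min(t,M)\Delta$. Property 6 then gives

$$d_w(\hat G,Q)-d_w(G,Q)\le \frac{M^w\Delta}{w(1-w)}.\qquad∎$$

### C. The rate minimizing design

The rate minimizing test of [1] uses an order $\hat u\in(0,1)$ that depends on the alternative, so Theorem IV.2 does not apply to it. On finite sample spaces the following extension is available.

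**Theorem IV.4.** *Let $\Omega$ be finite and $\mathscr G$ closed, and fix $u\in[0,1]$ and $M>1$. Suppose that for every $Q\in\mathscr Q_M$ there is an order $v(Q)\in[0,1]\setminus\{u\}$ such that $d_u(\cdot,Q)$ and $d_{v(Q)}(\cdot,Q)$ have a common minimizer in $\mathscr G$. Then $\mathscr G$ is a capacity class.*

The proof is given in Appendix B. Together with Theorem IV.2, it covers all three designs of [1]. On a finite sample space, if two given designs among the rate minimizing, Type-I and Type-II designs share an LFD against every nearby alternative, then the class admits all-sample minimax robust tests.

## V. Application to Uncertainty Classes

By Theorem III.1, a class with $\Delta>0$ has $R>0$ for every choice of $u\ne v$ and $M>1$, whether or not it is compact. This section determines when $\Delta$ vanishes.

### A. $f$-divergence neighborhoods and bands

Let $F$ be nonatomic and let $0\le L<1<U\le\infty$. Let $f$ be finite and convex on $(L,U)$ with $f(1)=0$. Extend it by its limits to the finite endpoints and by $+\infty$ beyond them. For $\epsilon>0$ consider

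$$\mathscr G=\{G\ll F:\ \mathbb E_F[f(Z)]\le\epsilon\},\qquad Z=dG/dF .$$

Let $\mathscr L$ be the convex set of finitely supported laws on $(L,U)$ with mean one. The divergence constraint is called *active* if $\mathbb E[f(Z)]>\epsilon$ for some law in $\mathscr L$.

**Theorem V.1.** *If the constraint is active, then $\Delta=0$ if and only if $f$ is piecewise affine on $(L,U)$ with exactly one corner.*

*Proof.* Put $j_t(Z)=\mathbb E[(Z-t)_+]-(1-t)_+\ge0$. Then

$$\mathbb E[f(Z)]=\int_{(L,U)}j_t(Z)\,f''(dt).$$

Averaging $Z$ over the cells of a finite partition preserves membership in $\mathscr G$. Hence $\nu(A)=\omega(F(A))$ for a nondecreasing function $\omega$, and

$$m(t):=\sup_{\mathscr G}j_t=\sup_{0\le x\le1}\big(\omega(x)-tx\big)-(1-t)_+$$

is continuous in $t$.

Suppose that $\Delta=0$, and let $W$ be uniform on $[0,1]$ under $F$. Since $\rho(1-W)=\mathcal C(1-W)$, there are $G_k\in\mathscr G$ with $G_k[W<x]\to\omega(x)$ for almost every $x$. As $\omega$ is monotone, $j_t(Z_k)\to m(t)$ for all $t$. Fatou's lemma gives $\int m\,df''\le\epsilon$. Therefore every law in $\mathscr L$ with $\mathbb E[f(Z)]=\epsilon$ has $j_t(Z)=m(t)$ on the support of $f''$.

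The affine functional $\mathbb E[f(Z)]$ takes values on both sides of $\epsilon$ on $\mathscr L$. For $t$ in the support of $f''$, it follows that $j_t(Z)$ is an affine function of $\mathbb E[f(Z)]$ on $\mathscr L$. Its slope is nonzero, because $j_t$ is not constant.

Suppose that the support contained two points $t_1\ne t_2$. Slightly spreading an atom at $t_1$ would increase $\mathbb E[f(Z)]$ and leave $j_{t_2}(Z)$ unchanged, which is a contradiction. The support is nonempty because the constraint is active, so it is a single point.

Conversely, suppose that $f$ has one corner, at $t$. The constraints are then $L\le Z\le U$ and $\mathbb E[(Z-t)_+]\le\epsilon'$ for some $\epsilon'>(1-t)_+$. It suffices to prove $\rho(X)=\mathcal C(X)$ for simple $X$. Averaging over the cells of $X$ shows that $U$ may be taken finite. Every member of the class satisfies $G(A)\le\omega_0(F(A))$, where

$$\omega_0(x)=\min\{Ux,\ tx+\epsilon',\ 1-L(1-x)\}.$$

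Choose a uniform $W$ such that $X$ is a nonincreasing function of $W$. The density $Z=\omega_0'(W)$ is feasible and attains this bound on every upper level set of $X$. ∎

Total variation is a one-corner case, with or without the band $L\le Z\le U$. Such classes are of the type studied in [18]. Active KL-divergence, $\alpha$-divergence and symmetrized $\alpha$-divergence constraints always give $R>0$.

### B. Moment classes and p-point classes

**Proposition V.2.** *Let $h:\Omega\to\mathbb R^K$ be bounded, let $m$ be interior to the convex hull of $h(\Omega)$, and let $\mathscr G=\{G:\mathbb E_G[h]=m\}$. Then $\Delta=0$ if and only if $h$ takes exactly $K+1$ values. In that case $\mathscr G$ is a p-point class.*

*Proof.* Suppose that $\Delta=0$, and let $X\ge0$ be an affine function of $h$. Every $G\in\mathscr G$ has $\mathbb E_G[X]=\rho(X)=\mathcal C(X)$. Hence $G[X>t]=\nu(X>t)$ for almost all $t$. By the Cramér–Wold theorem, all members of $\mathscr G$ give $h$ the same law.

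Since $m$ is interior and $h$ is bounded, there is $\eta>0$ such that each value of $h$ has probability at least $\eta$ under some member, and therefore under all members. The values are thus finite in number. Uniqueness of the law forces them to be affinely independent, so there are $K+1$ of them.

Conversely, if $h$ takes $K+1$ values, the class prescribes the probabilities $p_i$ of the corresponding cells $A_i$. Then $\rho(X)=\sum_ip_i\sup_{A_i}X=\mathcal C(X)$. ∎

## VI. Examples

Both examples have $\Omega=\{1,2,3\}$. The parameters $u,v,M$ are fixed, and $\varepsilon>0$ is small.

### A. The square root is necessary

Consider the segment

$$g^s=\big(\tfrac13+\varepsilon s,\ \tfrac13-(1+\varepsilon)s,\ \tfrac13+s\big),\qquad |s|\le\tfrac16 .$$

For $Q\in\mathscr Q_M$, the second derivative of $s\mapsto d_w(G^s,Q)$ lies between two positive constants. Its first derivative differs by $O(\varepsilon)$ from the derivative at $\varepsilon=0$, whose sign does not depend on $w$. The minimizers therefore satisfy $|s_u-s_v|\le C\varepsilon$.

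If the minimizers differ, one of them, say $s_u$, is an interior point. Then $G^{s_v}$ is optimal for order $v$ and within $C\varepsilon^2$ of optimal for order $u$. Hence $R\le C\varepsilon^2$.

On the other hand,

$$\rho(X)=\tfrac13\sum_iX(i)+\tfrac16|\ell(X)|,\qquad \ell(X)=\varepsilon X(1)-(1+\varepsilon)X(2)+X(3).$$

For $l=(M,1+\tau\varepsilon,1)$, one has $\ell(\phi_w(l))=\varepsilon(\phi_w(M)-\tau)+O(\varepsilon^2)$. Choosing $\tau$ strictly between $\phi_u(M)$ and $\phi_v(M)$ gives opposite signs for the two orders. Hence $S\ge c\varepsilon$ and $\Delta\ge c\varepsilon$. Thus (3) is sharp up to a constant, and the exponent in (5) cannot be increased.

The loss is also visible in error probabilities. Take $Q=(0.8,0.1,0.1)$ and $n=1$. At $P_0=1/2$, the Bayes error of $G^s$ falls short of its maximum over the class by $\frac\varepsilon2(\frac16-s)$. At $P_0=3/13$ it falls short by $3s/13$ when $s>0$. Every member therefore misses the minimax error by at least $\varepsilon/24$ for some prior. The exponent $1/2$ in Corollary IV.3 is optimal as well.

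### B. The logarithm in (4) is necessary

Consider the convex class

$$g=\tfrac12(y,\ 1+z-y,\ 1-z),\qquad y\le1,\quad e^{-y/\varepsilon}\le z\le1 .$$

For $X=(0,\frac12,1)$,

$$\mathcal C(X)-\rho(X)=\tfrac14\big(\min(y+z)-e^{-1/\varepsilon}\big)\ge\tfrac14\varepsilon\log(1/\varepsilon).$$

In general, maximizing $\mathbb E_G[X]$ means minimizing $ty+sz$, where $t=X(2)-X(1)$ and $s=X(3)-X(2)$. Let $(t,s)$ and $(t',s')$ be these increments for $\phi_u(l)$ and $\phi_v(l)$. They have the same signs. Unless $t$ and $s$ are both positive, the signs alone determine a common maximizer.

If both are positive, the first maximizer has $y=-\varepsilon\log z$, where $z$ is $t\varepsilon/s$ clipped to $[e^{-1/\varepsilon},1]$. Define $z'$ in the same way from $(t',s')$. By Cauchy's mean value theorem, $t'/s'$ and $t/s$ differ by a factor of at most $M$. Using $z$ in place of $z'$ costs

$$\tfrac12\big(t'\varepsilon\log(z'/z)+s'(z-z')\big).$$

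If $z'\ge z$, this is at most $t'\varepsilon\log M$. If $z'<z$, then $z\le t\varepsilon/s$, and the cost is at most $s'z\le Mt'\varepsilon$. Since $t'\le M$, it follows that $S\le M^2\varepsilon$. The upper bound in (4) is therefore sharp up to a constant.

## VII. Conclusions

For convex, weakly compact classes, agreement of two asymptotic designs of fixed orders against all nearby simple alternatives was shown to be equivalent to being a capacity class. Approximate agreement was shown to yield approximately least favorable distributions for all priors, with an optimal exponent and with constants independent of the sample space.

The results concern a class tested against all nearby alternatives. They do not settle the characterization problem of [12], which concerns one fixed pair of classes. Two further questions remain open:

- Can the logarithm in (5) be removed? Inequalities (3) and (4) are each sharp, but for different classes.
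- Does Theorem IV.4 hold on infinite sample spaces?

## Appendix A. Proof of Inequality (3)

Since $S\le M$, it may be assumed that $R<1$. Fix $\kappa$ with $\sqrt R<\kappa\le1$, and fix $l:\Omega\to[1,M]$. Choose $H\in\mathscr G$ with

$$\mathbb E_H[\phi_v(l)]\ge\rho(\phi_v(l))-\kappa .$$

A distribution $G$ will be found that nearly maximizes the expectations of both $\phi_u(l)$ and $\phi_v(l)$. The difficulty is that $H$ may be singular to the maximizers for $\phi_u(l)$. It is handled by a barrier term, as in interior point methods, together with an alternative that contains a small multiple of $H$.

**Step 1: Choice of $G$.** Define $\theta$ by $\theta(1)=0$ and $\theta'(s)=\phi_u(1+1/s)$. This function is increasing and concave. By Property 1, it satisfies $\theta(s)\le s$ and $\theta(s/2)\ge\theta(s)-\log2$. Put

$$\psi(s)=s\,\phi_u(l)+l^u\,\kappa h\,\theta\Big(\frac s{\kappa h}\Big),\qquad \Psi(G)=\int_\Omega\psi(g)\,d\mu ,$$

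where the second term of $\psi$ is zero if $h=0$. By homogeneity, $\Psi$ does not depend on $\mu$. It is bounded above, and it is finite at $H$. Choose $G\in\mathscr G$ with $\Psi(G)\ge\sup_{\mathscr G}\Psi-\kappa^2$.

For any $G^*\in\mathscr G$,

$$\kappa^2\ge\Psi\Big(\frac{G+G^*}2\Big)-\Psi(G)\ge\tfrac12\big(\mathbb E_{G^*}[\phi_u(l)]-\mathbb E_G[\phi_u(l)]\big)-M\kappa\log2 .$$

Therefore

$$\rho(\phi_u(l))-\mathbb E_G[\phi_u(l)]\le4M\kappa. \tag{8}$$

**Step 2: The design of order $u$.** Set $a=g+\kappa h$, $q=la$ and $z=\int q\,d\mu\in[1,2M]$. The distribution with density $q/z$ belongs to $\mathscr Q_M$, as comparison with $(G+\kappa H)/(1+\kappa)$ shows. Let $Q$ be the unnormalized measure with density $q$. Since $R<\kappa^2$, Property 5 provides $G'\in\mathscr G$ with

$$d_w(G',Q)\le\inf_{\mathscr G}d_w(\cdot,Q)+2M\kappa^2<\infty,\qquad w\in\{u,v\}. \tag{9}$$

Put $a'=g'+\kappa h$ and $\zeta=|\sqrt{a'}-\sqrt a|$. By Properties 2 and 3,

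$$\frac d{ds}\big(\chi_u(s,q)+\psi(s)\big)=\phi_u\Big(\frac{l(s+\kappa h)}s\Big)-\phi_u\Big(\frac{la}s\Big)=\Big(\frac{l(s+\kappa h)}s\Big)^u\frac d{ds}\chi_u(s+\kappa h,a).$$

The prefactor on the right is at least one, and the last derivative has the sign of $s-g$. Integrating from $g$ to $g'$ and using Property 4 gives

$$\chi_u(g',q)+\psi(g')\ge\chi_u(g,q)+\psi(g)+\zeta^2 .$$

All terms are finite almost everywhere, because $\Psi(G)$ and $d_u(G',Q)$ are finite. Points with $g=0$ or $g'=0$ are covered by continuity, and at points with $q=0$ the inequality is immediate.

Integrate over $\Omega$, and use (9) and the choice of $G$. The Cauchy–Schwarz inequality then gives the second of the bounds

$$\int\zeta^2d\mu\le3M\kappa^2,\qquad \int|g-g'|\,d\mu=\int|a-a'|\,d\mu\le5\sqrt M\,\kappa. \tag{10}$$

**Step 3: The design of order $v$.** Let $\eta=\kappa/(2+\kappa)\ge\kappa/3$ and $G''=(1-\eta)G'+\eta H\in\mathscr G$. Points with $g''=0$ have $g'=h=0$ and contribute nothing below. Elsewhere put $r=a/g''$. Properties 2 and 3 give

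$$\chi_v(g',q)-\chi_v(g'',q)\ge\eta\,(h-g')\big(\phi_v(l)+l^v\phi_v(r)\big). \tag{11}$$

Now $g''\le a'-\kappa h/2$, $a'-a\le2\zeta\sqrt a+\zeta^2$ and $\kappa h\le a$. Hence, where $h>0$, Property 1 and completion of a square yield

$$h\,\phi_v(r)\ge h\Big(1-\frac{g''}a\Big)\ge\frac{\kappa h^2/2-2h\zeta\sqrt a-h\zeta^2}{a}\ge-\frac{3\zeta^2}\kappa .$$

Since $g'\le(1+\kappa/2)g''$, Property 1 also yields

$$g'\phi_v(r)\le g'(r-1)\le|a-a'|+\kappa h+\kappa a/2 .$$

Insert these two bounds into (11) and integrate. By (9), (10) and $l^v\le M$,

$$\mathbb E_H[\phi_v(l)]-\mathbb E_{G'}[\phi_v(l)]\le6M\kappa+9M^2\kappa+M(5\sqrt M+2)\kappa\le22M^2\kappa .$$

By (10), replacing $G'$ with $G$ costs at most $\frac52M^{3/2}\kappa$. The choice of $H$ then gives

$$\rho(\phi_v(l))-\mathbb E_G[\phi_v(l)]\le26M^2\kappa. \tag{12}$$

Adding (8) and (12) shows that

$$\rho(\phi_u(l))+\rho(\phi_v(l))-\rho(\phi_u(l)+\phi_v(l))\le30M^2\kappa .$$

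Letting $\kappa\downarrow\sqrt R$ proves (3). ∎

## Appendix B. Proof of Theorem IV.4

Delete the points that are null under every member of $\mathscr G$. The class then has a strictly positive member. For a strictly positive $G\in\mathscr G$, let $N(G)$ be the closed convex cone of real functions $X$ whose expectation over $\mathscr G$ is maximized at $G$. This cone contains the constants.

**Step 1: The span of $N(G)$ is an algebra.** Let $X\in N(G)$. For small $\tau>0$ put $l=\phi_u^{-1}(\tau X)$ and $Q=lG/\mathbb E_G[l]\in\mathscr Q_M$. By Properties 2 and 3, $G$ minimizes $d_w(\cdot,Q)$ if and only if $\phi_w(l)\in N(G)$. Thus $G$ minimizes $d_u(\cdot,Q)$, and it is the only minimizer by strict convexity. The hypothesis gives $\phi_v(l)\in N(G)$ for $v=v(Q)$.

The second derivative of $\phi_v\circ\phi_u^{-1}$ at $\phi_u(l)$ is $(v-u)l^{v-2u}$. Hence, uniformly in $v\ne u$,

$$\frac{\phi_v(l)-\tau X}{(v-u)\tau^2}\longrightarrow\frac{X^2}2\qquad(\tau\to0).$$

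So $X^2$ lies in the span of $N(G)$. Applying this to $X$, $X'$ and $X+X'$ shows that the span is closed under products.

**Step 2: Level sets.** Let $X\in N(G)$, let $A$ be an upper level set of $X$, and put $X_t=(1-t)X+t\mathbf 1_A$. Let $G_t$ be the Euclidean projection of $G+X_t$ onto $\mathscr G$. The curve $G_t$ is Lipschitz, and $G_t=G$ exactly when $X_t\in N(G)$.

The set $I=\{t\in[0,1):G_t=G\}$ contains $0$ and is relatively closed. Let $t$ be near a point of $I$. Then $G_t$ is strictly positive, and the function $X_t+G-G_t\in N(G_t)$ separates all points that $X$ separates. By Step 1, the span of $N(G_t)$ contains every function of $X$.

Wherever the curve has a two-sided derivative, this derivative is orthogonal to $N(G_t)$, because $s\mapsto\mathbb E_{G_s}[Y]$ is maximal at $s=t$ for each $Y\in N(G_t)$. By integration, $G_t-G$ is orthogonal to all functions of $X$ for $t$ near the chosen point of $I$. The projection inequality then gives

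$$\|G_t-G\|^2\le\langle X_t,G_t-G\rangle=0 .$$

Thus $I$ is also open, so $I=[0,1)$ and $\mathbf 1_A\in N(G)$. Consequently $\mathbb E_G[X]=\mathcal C(X)$ for every nonnegative $X\in N(G)$.

**Step 3: Arbitrary functions.** Given $X\ge0$ and $\kappa>0$, let $G$ maximize $\mathbb E_G[X]+\kappa\sum_y\log g(y)$ over $\mathscr G$. Then $G$ is strictly positive and $X+\kappa/g\in N(G)$. By Step 2,

$$\mathcal C(X)\le\mathcal C(X+\kappa/g)=\mathbb E_G[X]+\kappa|\Omega|\le\rho(X)+\kappa|\Omega| .$$

Letting $\kappa\to0$ gives $\Delta=0$, and Theorem IV.2 completes the proof. ∎
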